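# A circle argument for the landscape of quadratic feasibility problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Thaker, Dasarathy and Nedić stated that the least-squares loss of a system of complex Gaussian quadratic equations has the strict saddle property and no spurious local minima. We give a short, self-contained proof for $m\ge Cn$ equations in $n$ unknowns. The idea is to differentiate the loss along the circle whose diameter joins the current point to a solution. The proof needs no formula for the gradient or the Hessian, and no covering of low-rank matrices.**

## I. Introduction

Recovering a vector $\mathbf x\in\mathbb C^n$ from the values of $m$ Hermitian forms $\mathbf x^HA_k\mathbf x$ is known as the *quadratic feasibility problem*. Phase retrieval [1] and power system state estimation [2] are two instances. The natural least-squares loss is nonconvex, so a local method could in principle stop far from every solution.

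The main theorem of Thaker, Dasarathy and Nedić [3, Theorem 2], [4, Theorem 2] addresses this for Gaussian matrices. It says that, with high probability, a point with a small gradient is either close to a solution or has a direction of negative curvature. Their argument examines the loss on the *line* through the point $\mathbf x$ and the nearest solution $\mathbf x^*$.

Over $\mathbb C$ there is a more convenient curve, namely the *circle* with diameter $[\mathbf x,\mathbf x^*]$ in the complex line through these points. Every Hermitian form restricts to a constant plus a sinusoid on this circle. The measurements therefore map it to an ellipse, on which the images of $\mathbf x$ and $\mathbf x^*$ are antipodal. The loss is the squared distance to the image of $\mathbf x^*$. Unless the ellipse is too wide, this function curves downward at the antipode, and one concentration estimate controls the width.

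Section II compares this argument with earlier ones. Sections III and IV give the setup and the results. Section V proves the concentration estimate, and Section VI carries out the circle argument.

## II. Related works

Injectivity of general quadratic measurements was studied in [5], and recovery by gradient descent from a good initial point in [6]. Landscape theorems for phase retrieval and other positive semidefinite measurements appear in [7], [8].

The closest work concerns matrix sensing under the restricted isometry property (RIP) [9], [10]. The simplest earlier proof we know is that of Ge, Jin and Zheng [10], which [3] adapts to $\mathbb C^n$. It has three parts:

1. an expansion of the Hessian in the direction $\Delta=\mathbf x-\mathbf x^*$ [10, Lemma 7];
2. two matrix inequalities comparing $\Delta\Delta^H$ and $\Delta$ with $\mathbf x\mathbf x^H-\mathbf x^*(\mathbf x^*)^H$ [10, Lemma 6];
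3. RIP for Gaussian measurements, quoted from [11], where it is proved by covering the set of low-rank matrices.

The recent proof of McRae [12], whose deterministic part covers the complex case, also uses the direction $\Delta$, a Hessian expansion and a matrix inequality [12, Lemmas 2.2 and 2.3].

Our direction is the tangent $i\Delta$ to the circle. The first part becomes the second derivative of a squared sinusoid. The second part is no longer needed, because $\Delta\Delta^H$ never occurs. For the third, an ordinary net of the sphere is enough. The argument also tolerates more distortion: the ratio of the upper and lower squared isometry constants need only be below $2$, against $3/2$ in the calculation of [10] (see Remark 2).

These gains use the complex scalars, whereas [10], [12] also treat real matrices and arbitrary rank. We do not claim that the ratio $2$ is sharp. Longer arguments give the sharp ratio $3$ for real rank-one recovery [13]; see also [14].

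Several ingredients are borrowed. Phase alignment is standard [1], [7], as is the passage to the sum and difference of two vectors [5], [15], [16], which [3] also uses. The net argument is from [17]. For different losses, [18] exploits the phase of a complex test direction, and [19] escapes stationary points along great circles. We know of no earlier use of the circle with diameter $[\mathbf x,\mathbf x^*]$ for this problem.

## III. Problem structure

Let $A_1,\dots,A_m$ be $n\times n$ Hermitian matrices, let $\mathbf x^*\in\mathbb C^n$, and put $c_k=(\mathbf x^*)^HA_k\mathbf x^*$. The problem is

$$\text{find }\mathbf x\quad\text{such that}\quad \mathbf x^HA_k\mathbf x=c_k,\qquad k=1,\dots,m. \tag{P1}$$

We call the $A_k$ *complex Gaussian* if all their entries on and above the diagonal are independent, with law $\mathcal N(0,1)$ on the diagonal and $\mathcal N(0,\frac12)+i\,\mathcal N(0,\frac12)$ above it. In that case, for each fixed Hermitian $X$,

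$$\operatorname{tr}(A_kX)\sim\mathcal N(0,\|X\|_F^2), \tag{1}$$

since this centered Gaussian variable has variance $\sum_jX_{jj}^2+2\sum_{j<l}|X_{jl}|^2$.

### A. Notation

The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ stand for the Euclidean, Frobenius and nuclear norms. We write $[[\mathbf u,\mathbf v]]=\frac12(\mathbf u\mathbf v^H+\mathbf v\mathbf u^H)$ and

$$d(\mathbf x,\mathbf y)=\|\mathbf x\mathbf x^H-\mathbf y\mathbf y^H\|_1,\qquad d_F(\mathbf x,\mathbf y)=\|\mathbf x\mathbf x^H-\mathbf y\mathbf y^H\|_F .$$

These are the distances used in [3] and [4], respectively. The matrix inside has rank at most two, so $d_F\le d\le\sqrt2\,d_F$.

Derivatives are taken in $\mathbb C^n=\mathbb R^{2n}$, with inner product $\langle\mathbf u,\mathbf v\rangle=\operatorname{Re}\mathbf v^H\mathbf u$. Thus $\nabla^2f(\mathbf x)[\mathbf z,\mathbf z]=\frac{d^2}{dt^2}f(\mathbf x+t\mathbf z)\big|_{t=0}$. This equals the Wirtinger Hessian form at $(\mathbf z,\bar{\mathbf z})$, and the Wirtinger gradient has norm $\|\nabla f\|/\sqrt2$.

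## IV. Main Results

The measurement map and the loss are

$$\mathcal M_{\mathcal A}(\mathbf x)=(\mathbf x^HA_k\mathbf x)_{k=1}^m,\qquad f(\mathbf x)=\frac1m\sum_{k=1}^m(\mathbf x^HA_k\mathbf x-c_k)^2 .$$

Omitting the factor $1/m$, as in [3], only multiplies gradients and curvatures by $m$.

The near-isometry theorem of [4] comes out along the way.

**Theorem 1.** *Let the $A_k$ be complex Gaussian, $0<\eta<\frac12$ and $m\ge2304\,n/\eta^2$. With probability at least $1-2e^{-m\eta^2/256}$, all $\mathbf x,\mathbf y\in\mathbb C^n$ satisfy*

$$(1-2\eta)\,d_F(\mathbf x,\mathbf y)^2\le\tfrac1m\|\mathcal M_{\mathcal A}(\mathbf x)-\mathcal M_{\mathcal A}(\mathbf y)\|^2\le(1+2\eta)\,d_F(\mathbf x,\mathbf y)^2 .$$

The main result is the landscape theorem, with explicit distance and curvature bounds.

**Theorem 2.** *There are absolute constants $C,c_0>0$ with the following property. Let the $A_k$ be complex Gaussian and $m\ge Cn$. With probability at least $1-2e^{-c_0m}$, simultaneously for all $\mathbf x^*\ne0$, all $\epsilon\ge0$ and all $\mathbf x$ with $\|\nabla f(\mathbf x)\|\le\epsilon$, at least one of the following holds:*

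- $d(\mathbf x,\mathbf x^*)\le 8\epsilon/\|\mathbf x^*\|$;
- *some unit vector $\mathbf z$ satisfies* $\nabla^2f(\mathbf x)[\mathbf z,\mathbf z]\le-\frac14\|\mathbf x^*\|^2$.

Taking $\epsilon=0$ shows that every local minimum has the form $e^{i\phi}\mathbf x^*$, and that every other critical point has a direction of strictly negative curvature. Remark 1 covers the degenerate case $\mathbf x^*=0$.

## V. Properties of quadratic mapping

Both theorems rest on the quantity

$$q(\mathbf u,\mathbf v)=\frac1m\sum_{k=1}^m\big(\operatorname{Re}\mathbf v^HA_k\mathbf u\big)^2 .$$

Since $\operatorname{Re}\mathbf v^HA_k\mathbf u=\operatorname{tr}(A_k[[\mathbf u,\mathbf v]])$, equation (1) shows that its mean for Gaussian matrices is

$$s(\mathbf u,\mathbf v)=\|[[\mathbf u,\mathbf v]]\|_F^2=\tfrac12\|\mathbf u\|^2\|\mathbf v\|^2+\tfrac12\operatorname{Re}\big[(\mathbf v^H\mathbf u)^2\big]. \tag{2}$$

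### A. High probability bounds

We use two textbook facts, both proved in the Appendix.

- **(F1)** For $0<t\le1$, we have $\mathbb P(|\chi_m^2/m-1|>t)\le2e^{-mt^2/8}$.
- **(F2)** There is a set $N$ of at most $9^{2n}$ unit vectors in $\mathbb R^{2n}$ such that every real quadratic form $Q$ satisfies $\max_{\|\mathbf u\|=1}|Q(\mathbf u)|\le2\max_{\mathbf u\in N}|Q(\mathbf u)|$.

**Lemma 1.** *Under the hypotheses of Theorem 1, with probability at least $1-2e^{-m\eta^2/256}$,*

$$|q(\mathbf u,\mathbf v)-s(\mathbf u,\mathbf v)|\le\eta\,\|\mathbf u\|^2\|\mathbf v\|^2\qquad\text{for all }\mathbf u,\mathbf v\in\mathbb C^n. \tag{3}$$

*Proof.* The difference $q-s$ is a real quadratic form in each argument when the other is fixed. Applying (F2) once in each argument, we see that (3) holds as soon as $|q-s|\le\eta/4$ on $N\times N$.

For a fixed pair of unit vectors, $q$ has the law of $s\,\chi_m^2/m$ by (1), and $0\le s\le1$. By (F1) and a union bound, the failure probability is at most $2\cdot9^{4n}e^{-m\eta^2/128}$. Finally, $9^{4n}\le e^{9n}\le e^{m\eta^2/256}$. $\square$

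### B. Stability

Given $\mathbf x$ and $\mathbf y$, multiply $\mathbf y$ by a phase so that $\mathbf y^H\mathbf x\ge0$. This changes neither $\mathbf y\mathbf y^H$ nor $\mathcal M_{\mathcal A}(\mathbf y)$. For $\mathbf u=\mathbf x-\mathbf y$ and $\mathbf v=\mathbf x+\mathbf y$, expanding gives

$$\mathbf x\mathbf x^H-\mathbf y\mathbf y^H=[[\mathbf u,\mathbf v]],\qquad\|\mathbf v\|\ge\|\mathbf y\|. \tag{4}$$

Moreover $\mathbf v^H\mathbf u=\|\mathbf x\|^2-\|\mathbf y\|^2$ is real. So the last term of (2) is nonnegative, and it changes sign when $\mathbf u$ is replaced by $i\mathbf u$. Hence

$$s(i\mathbf u,\mathbf v)\le\tfrac12\|\mathbf u\|^2\|\mathbf v\|^2\le s(\mathbf u,\mathbf v). \tag{5}$$

*Proof of Theorem 1.* By (4), $\frac1m\|\mathcal M_{\mathcal A}(\mathbf x)-\mathcal M_{\mathcal A}(\mathbf y)\|^2=q(\mathbf u,\mathbf v)$ and $d_F(\mathbf x,\mathbf y)^2=s(\mathbf u,\mathbf v)$. By (3) and (5), these differ by at most $2\eta\,s(\mathbf u,\mathbf v)$. $\square$

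## VI. Non-convex loss landscape

The following identity involves no randomness.

**Lemma 2.** *For any Hermitian $A_k$, with $\mathbf u=\mathbf x-\mathbf x^*$ and $\mathbf v=\mathbf x+\mathbf x^*$,*

$$\nabla^2f(\mathbf x)[i\mathbf u,i\mathbf u]=2\langle\nabla f(\mathbf x),\mathbf u\rangle+2q(i\mathbf u,\mathbf v)-4q(\mathbf u,\mathbf v). \tag{6}$$

*Proof.* The circle $\mathbf y(\theta)=\frac12(\mathbf v+e^{i\theta}\mathbf u)$ has $\mathbf y(0)=\mathbf x$ and $\mathbf y(\pi)=\mathbf x^*$. Put $a_k=\operatorname{Re}\mathbf v^HA_k\mathbf u$ and $b_k=\operatorname{Re}\mathbf v^HA_k(i\mathbf u)$. Then

$$\mathbf y(\theta)^HA_k\mathbf y(\theta)=\tfrac14(\mathbf v^HA_k\mathbf v+\mathbf u^HA_k\mathbf u)+\tfrac12(a_k\cos\theta+b_k\sin\theta).$$

Subtracting the value $c_k$ taken at $\theta=\pi$, we obtain

$$f(\mathbf y(\theta))=\frac1{4m}\sum_{k=1}^m\big(a_k(1+\cos\theta)+b_k\sin\theta\big)^2 .$$

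Differentiate both sides twice at $\theta=0$, using $\mathbf y'(0)=i\mathbf u/2$ and $\mathbf y''(0)=-\mathbf u/2$:

$$\tfrac14\nabla^2f(\mathbf x)[i\mathbf u,i\mathbf u]-\tfrac12\langle\nabla f(\mathbf x),\mathbf u\rangle=\frac1{2m}\sum_{k=1}^m(b_k^2-2a_k^2).$$

Multiplying by $4$ gives (6). $\square$

*Proof of Theorem 2.* Apply Lemma 1 with $\eta=\frac1{12}$, which fixes $C$ and $c_0$. We work on the event (3), which does not depend on $\mathbf x^*$, $\mathbf x$ or $\epsilon$.

Multiply $\mathbf x^*$ by a phase so that $(\mathbf x^*)^H\mathbf x\ge0$; this leaves $f$ unchanged. Let $\mathbf u=\mathbf x-\mathbf x^*$ and $\mathbf v=\mathbf x+\mathbf x^*$. By (3) and (5),

$$q(i\mathbf u,\mathbf v)\le\tfrac7{12}\|\mathbf u\|^2\|\mathbf v\|^2,\qquad q(\mathbf u,\mathbf v)\ge\tfrac5{12}\|\mathbf u\|^2\|\mathbf v\|^2 .$$

Substituting into (6) gives

$$\nabla^2f(\mathbf x)[i\mathbf u,i\mathbf u]\le2\epsilon\|\mathbf u\|-\tfrac12\|\mathbf u\|^2\|\mathbf v\|^2 . \tag{7}$$

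If $\|\mathbf u\|\|\mathbf v\|^2\le8\epsilon$, then (4) and the triangle inequality give

$$d(\mathbf x,\mathbf x^*)\le\|\mathbf u\|\|\mathbf v\|\le8\epsilon/\|\mathbf v\|\le8\epsilon/\|\mathbf x^*\| .$$

Otherwise $\mathbf u\neq0$, and by (7) and (4) the unit vector $\mathbf z=i\mathbf u/\|\mathbf u\|$ satisfies

$$\nabla^2f(\mathbf x)[\mathbf z,\mathbf z]\le-\tfrac14\|\mathbf v\|^2\le-\tfrac14\|\mathbf x^*\|^2 .\qquad\square$$

**Remark 1.** If $\mathbf x^*=0$, then (7) still holds, with $\mathbf u=\mathbf v=\mathbf x$. The same two cases give either $d(\mathbf x,0)=\|\mathbf x\|^2\le4\epsilon^{2/3}$, or $\nabla^2f(\mathbf x)[\mathbf z,\mathbf z]\le-\frac14\|\mathbf x\|^2<-\epsilon^{2/3}$.

**Remark 2.** Suppose that arbitrary Hermitian matrices satisfy the bounds of Theorem 1 with positive constants $\alpha$ and $\beta$ in place of $1-2\eta$ and $1+2\eta$. Every pair $(\mathbf u,\mathbf v)$ has the form $(\mathbf x-\mathbf y,\mathbf x+\mathbf y)$, and the identity in (4) needs no phase alignment. Hence $\alpha s\le q\le\beta s$ everywhere. Then (5) and (6) give (7) with $2\alpha-\beta$ in place of $\frac12$. So the dichotomy of Theorem 2 holds, with adjusted constants, whenever $\beta<2\alpha$.

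## VII. Appendix

### A. Proof of (F1)

For $g\sim\mathcal N(0,1)$ and $|\lambda|\le\frac14$,

$$\log\mathbb E\,e^{\lambda(g^2-1)}=-\lambda-\tfrac12\log(1-2\lambda)=\sum_{j\ge2}\frac{(2\lambda)^j}{2j}\le\frac{\lambda^2}{1-2|\lambda|}\le2\lambda^2 .$$

Markov's inequality with $\lambda=\pm t/4$ bounds each tail by $e^{-mt^2/4+mt^2/8}=e^{-mt^2/8}$. $\square$

### B. Proof of (F2)

Let $N$ be a maximal set of unit vectors at mutual distances greater than $\frac14$. The balls of radius $\frac18$ around them are disjoint and lie in a ball of radius $\frac98$, so $|N|\le9^{2n}$.

Write $Q(\mathbf u)=\langle S\mathbf u,\mathbf u\rangle$ with $S$ real symmetric, and choose a unit vector $\mathbf u$ with $|Q(\mathbf u)|=\|S\|_{\rm op}$, the maximum of $|Q|$ on the sphere. By maximality of $N$, some $\mathbf u'\in N$ lies within $\frac14$ of $\mathbf u$. Then

$$|Q(\mathbf u)-Q(\mathbf u')|=|\langle S(\mathbf u-\mathbf u'),\mathbf u+\mathbf u'\rangle|\le\tfrac12\|S\|_{\rm op},$$

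so $|Q(\mathbf u')|\ge\frac12\|S\|_{\rm op}$. $\square$
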